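# A Feature Shortcut Makes the Bias Adaptive Classifier Converge Globally at the Optimal Rate for Arbitrary Pseudo-Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-labeling on class-imbalanced data produces biased classifiers. The L2AC method of Wang et al. (2023) attaches a bias attractor to the linear classifier and tunes it by differentiating a class-balanced loss through one training step. Its convergence theorem bounds the smallest squared meta-gradient over $T$ steps by $\tilde O(T^{-1/2})$. We show that this does not imply that the balanced loss is minimized, and that no attractor reading only the detached logits can guarantee convergence to its minimum. We then add a linear shortcut from the features to the attractor and keep the update rules. If the labeled classes overlap, the expected balanced loss of the last iterate is within $O(1/T)$ of its global minimum, even when an adaptive adversary chooses the pseudo-labels. If the features move by a small amount $v$ per step, the rate is $O(1/T+v^{2/3})$. Both terms are minimax optimal.

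## 1 Introduction

Semi-supervised methods such as FixMatch (Sohn et al., 2020) train a model on its own predictions. Under class imbalance these predictions favor the frequent classes, and training on them reinforces the error. L2AC (Wang et al., 2023) adds a small network, the bias attractor, to the logits of the linear classifier. Their sum fits the biased training data, while the attractor is tuned so that the classifier alone does well on a balanced set.

The convergence theorem of Wang et al. (2023, Appendix F) takes a classifier step size $\alpha_t=c_1/t$. Under smoothness and boundedness assumptions it gives
$$\min_{t\le T}\mathbb E\|\nabla_\omega\mathcal L^{bal}(\phi^t(\omega^t))\|^2=\tilde O(T^{-1/2}),\tag{1}$$
where $\phi$ is the classifier and $\omega$ the attractor. This gradient passes through a single step, so it carries a factor $\alpha_t$ and is small whether or not the classifier is good. The analysis also holds the features fixed. It therefore leaves open whether the classifier approaches the minimizer of the balanced loss.

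This paper answers that question with three contributions. (1) We give a two-class problem on which every attractor that reads only the detached logits fails, however it is trained. (2) We add a linear feature shortcut to the attractor and prove that the same one-step updates reach the global minimum at the last-iterate rate $O(1/T+v^{2/3})$. Nothing is assumed about the accuracy, continuity or convergence of the pseudo-labels, and batches of size one suffice. (3) We prove that each term of our bound is sharp.

## 2 Related Work

**Class-imbalanced learning** often corrects the last layer, by retraining it on balanced data (Kang et al., 2020) or by adding offsets to the logits (Menon et al., 2021). Li et al. (2021) learn such offsets by bi-level optimization. L2AC makes them depend on the input.

**One-step differentiation** is the basis of many methods for learning from biased data. Bounds of order $T^{-1/2}$ have been stated for the squared meta-gradient (Shu et al., 2019). They have also been stated for the squared validation gradient, when per-example weights or pseudo-labels are recomputed at each step (Ren et al., 2018; Zhang et al., 2020). On general bi-level problems the single-loop method has an error that does not vanish (Ji et al., 2022), whose order was determined by Zhou et al. (2026). The closest exactness result is due to Shaban et al. (2019). It asserts asymptotic stationarity for a deterministic problem with a full-rank mixed derivative and a long inner loop. In their toy example the outer variable translates the inner one, as our shortcut does. Wu et al. (2026) use an auxiliary residual variable to cancel a different kind of persistent update bias. We know of no earlier last-iterate rate for one-step differentiation with an adversarially changing lower level.

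**Stochastic bi-level optimization** by implicit differentiation attains $\tilde O(T^{-2/3})$ for the squared hypergradient (Khanduri et al., 2021), and order $1/T$ for strongly convex hyper-objectives (Chen et al., 2022; Arbel and Mairal, 2022). These results need a fixed, strongly convex lower level and an approximation of its inverse Hessian. The $O(1/T)$ bound of Chandak (2025) for two-time-scale iterations assumes fixed contractive maps. In our setting the lower level can change abruptly at every step, and neither loss is globally strongly convex.

**Optimization under drift** was studied by Besbes et al. (2015). Cutler et al. (2023) obtain a tracking error of order $v^{2/3}$ for SGD run directly on a drifting strongly convex objective. We obtain this order for a classifier that only ever steps along gradients of the corrupted training loss.

## 3 Methodology

### 3.1 Problem setup and baselines

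There are $K$ classes, and labels are probability vectors. The cross-entropy of logits $\mathbf s$ is $\ell(\mathbf s,y)=\log\sum_k\exp(\mathbf s_k)-\langle y,\mathbf s\rangle$. Let $P_l$ and $P_u$ be the labeled and unlabeled distributions, which may be empirical. Every class occurs under $P_l$. The balanced distribution is $Q=\frac1K\sum_kP_l(\cdot\mid\text{class }k)$, so $Q\ge P_l/K$.

At step $t$ the classifier outputs $o_t(x)+\phi_tz_t(x)$, where $z_t(x)\in\mathbb R^d$ is the feature vector. The offset $o_t$ is zero in L2AC, and we use it in Section 4. All gradients lie in the space $\mathcal W$ of $K\times d$ matrices whose columns sum to zero. We take $\phi_0\in\mathcal W$ and use the Frobenius norm. The balanced loss and its excess are
$$F_t(\phi)=\mathbb E_Q\,\ell(o_t+\phi z_t,y),\qquad \mathrm{gap}_t(\phi)=F_t(\phi)-\inf_{\mathcal W}F_t .$$

Let $h_t(x)$ be the output of the original attractor, $\hat y_t(x)$ the pseudo-label, and $\lambda_t(x)$ its weight, including any confidence mask. Define the training loss
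$$L_t(u)=\mathbb E_{P_l}\,\ell(o_t+h_t+uz_t,y)+\mathbb E_{P_u}\,\lambda_t\,\ell(o_t+h_t+uz_t,\hat y_t).$$
Let $\mathcal F_t$ be the history before the batches of step $t$ are drawn, and write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. The functions $o_t,z_t,h_t,\hat y_t,\lambda_t$ may depend on $\mathcal F_t$ in any way. The three batches are i.i.d. samples from $P_l$, $P_u$ and $Q$, independent of each other and of $\mathcal F_t$. We write $\hat L_t$ and $\hat F_{t+1}$ for the batch losses of step $t$.

We assume the following almost surely, for all $t$ and $x$.

- **(A1) Boundedness.** $\|z_t(x)\|,\|o_t(x)\|,\|h_t(x)\|,\|\phi_0\|\le R$ and $0\le\lambda_t(x)\le R$.
- **(A2) Overlap.** For some $m>0$ and all $U\in\mathcal W$, $\ \mathbb E_{P_l}[\max_k(Uz_t)_k-\langle y,Uz_t\rangle]\ge m\|U\|$.
- **(A3) Drift.** $\|z_{t+1}(x)-z_t(x)\|\le v$ and $\|o_{t+1}(x)-o_t(x)\|\le v$.

By Lemma C.1, $F_t$ then has a unique minimizer $\phi_t^*$. Fixed features correspond to $v=0$.

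In L2AC the attractor is a network applied to the normalized logits, with no gradient passed through its input (Wang et al., 2023, Appendix D.1). If $\hat g_t(\omega)$ is the batch training gradient in $\phi$, the updates are
$$\phi_{t+1}(\omega)=\phi_t-\alpha_t\hat g_t(\omega),\qquad \omega_{t+1}=\omega_t-\eta\nabla_\omega\hat F_{t+1}(\phi_{t+1}(\omega))\big|_{\omega_t},\tag{2}$$
with $\phi_{t+1}=\phi_{t+1}(\omega_t)$. Suppose the attractor's Jacobian in $\omega$ is bounded by $\delta$, as is assumed for (1). The chain rule gives
$$\|\nabla_\omega F_{t+1}(\phi_{t+1}(\omega_t))\|\le R(1+R)\,\delta\,\alpha_t\,\|\nabla F_{t+1}(\phi_{t+1})\|.\tag{3}$$
For $\alpha_t=c_1/t$, the left side of (1) is thus $O(T^{-2})$ even if the attractor is never trained. We therefore measure progress by $\mathrm{gap}_t(\phi_t)$.

### 3.2 Learning to adapt the classifier through a shortcut

**The attractor.** We keep the original network $h_\nu$ and add one linear term:
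$$\Delta f_\omega(x)=h_\nu(x)+\big(V+(c-1)\,\mathrm{sg}[\phi]\big)z(x),\qquad\omega=(\nu,V).\tag{4}$$
Here $V\in\mathcal W$ is learned, $\mathrm{sg}$ stops gradients, and the gain $c\ge1$ is fixed. We set $V_0=-(c-1)\phi_0$, so the new term starts at zero. The whole attractor is discarded at test time.

**The updates.** With $u_t=c\phi_t+V_t$, the training logits are $o_t+h_t+u_tz_t$. The rules (2) become
$$\phi_{t+1}=\phi_t-\alpha_t\nabla\hat L_t(u_t),\qquad V_{t+1}=V_t+\eta\alpha_t\nabla^2\hat L_t(u_t)\,\nabla\hat F_{t+1}(\phi_{t+1}).\tag{5}$$
The extra cost is $O(Kd)$ per example. The feature extractor and $\nu$ have their own learning rates, and enter the analysis only through the assumptions. Appendix A lists the full procedure.

### 3.3 Theoretical analysis

We first show that the original architecture has to be changed.

**Proposition 3.1.** *There are constants $\kappa,C>0$ and a two-class problem with imbalance ratio $3$, fixed bounded features satisfying (A2), and no unlabeled data, with the following property. Let the attractor at each step be any $\mathcal F_t$-measurable function of the detached logits, and let $\alpha_t\ge0$ be deterministic.*

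*(i) With exact training gradients and $\phi_0=0$, we have $\mathrm{gap}_t(\phi_t)\ge\kappa$ for every $t$.*

*(ii) With any batch size and any $\phi_0\in\mathcal W$, every interval $I$ of steps satisfies*
$$\sum_{t\in I}\alpha_t\,\mathbb E\,\mathrm{gap}_t(\phi_t)\ge\kappa\sum_{t\in I}\alpha_t-C\Big(1+\sum_{t\in I}\alpha_t^2\Big).$$

In particular, the expected gap does not tend to zero under the schedule used for (1).

For the main theorem we measure how much the training problem fluctuates. Fix deterministic $D,S\ge0$ and $\bar u\in\mathcal W$, with $\|\bar u\|\le R$, such that almost surely
$$\|\nabla L_t(\bar u)\|\le D+S\min\{1,\|\phi_t-\phi_t^*\|\}\quad\text{for all }t.\tag{6}$$
This is no restriction, because (6) always holds with $\bar u=0$, $S=0$ and $D=D_0:=\sqrt2R(1+R)$. The point $\bar u$ need not be near $\phi_t^*$, so a large but constant bias has $D=S=0$.

**Theorem 3.2.** *Assume (A1)–(A3) and (6). There is $\epsilon_0=\epsilon_0(K,R,m)>0$ such that the following holds for every $\epsilon\in(0,\epsilon_0]$. Run (5) for $T\ge3$ steps with*
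$$\alpha_t=\max\Big\{\frac1{\sqrt T+\epsilon^2t},\ v^{2/3}\Big\},\qquad\eta=\epsilon c,$$
*and suppose that*
$$\alpha_0\max\{c,\log^2T\}\le\epsilon^4,\qquad D+S\le\epsilon c.\tag{7}$$
*Then for $T/2\le t\le T$,*
$$\mathbb E\,\mathrm{gap}_t(\phi_t)\le C_\epsilon\Big(\frac1T+v^{2/3}+\frac{D^2}{c^2}\Big),$$
*where $C_\epsilon$ depends only on $K,R,m,\epsilon$.*

**Corollary 3.3.** *Assume (A1)–(A3) and fix a small enough $\epsilon$.*

*(a) Arbitrary pseudo-labels. Suppose that $T$ is large enough and $v\log^3T$ is small enough, in terms of $K,R,m,\epsilon$. With $c=\epsilon^4/\alpha_0$, every adaptive choice of $\hat y_t,\lambda_t,h_t$ gives*
$$\mathbb E\,\mathrm{gap}_T(\phi_T)=O(1/T+v^{2/3}).$$

*(b) Self-training. Suppose that $o_t,z_t$ are fixed and that $\hat y_t,\lambda_t,h_t$ are fixed functions of $(x,\phi_t)$, so $L_t=L(\cdot\,;\phi_t)$. If $\nabla_uL(u;\phi)$ is $S_0$-Lipschitz in $\phi$, a gain independent of $T$ gives $\mathbb E\,\mathrm{gap}_T(\phi_T)=O(1/T)$. If $L$ does not depend on $\phi$, then $c=1$ suffices.*

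*Proof.* For (a), take $D=D_0$ and $S=0$. Then (7) holds and $D^2/c^2=O(\alpha_0^2)=O(1/T+v^{4/3})$.

For (b), let $\bar u$ minimize $L(\cdot\,;\phi^*)$. Lemma C.1(b) bounds its norm, and we enlarge $R$ to that bound. Then (6) holds with $D=0$ and $S=\max\{D_0,S_0\}$, so we take $c=\max\{1,S/\epsilon\}$. In the last case (6) holds with $D=S=0$. ∎

None of the three terms can be improved.

**Proposition 3.4.** *The following hold for $K=2$ and absolute constants $R,m$.*

*(i) Let $0\le v\le1$. Suppose a learner's only information is $n$ independent, correctly labeled pairs $(z_t(x),y)$ at each time $t=0,\dots,T$. On some problem satisfying (A1)–(A3), its output $\phi$ has*
$$\mathbb E\,\mathrm{gap}_T(\phi)\ge\frac{1/T+v^{2/3}}{3200\,n}.$$

*(ii) Let $D\le1$ and $S=v=0$, and run (5) as in Theorem 3.2 with $\epsilon$ small enough. For some problem and pseudo-labels satisfying (6), $\mathbb E\,\mathrm{gap}_T(\phi_T)\ge\kappa D^2/c^2$, where $\kappa>0$ is absolute.*

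## 4 Discussion

**Why does the shortcut remove the bias?** The variable $X_t=\phi_t-(u_t-\bar u)/c$ follows the balanced gradient, preconditioned by the training Hessian. The training gradient cancels from its update. The pseudo-labels can still move $u_t$, but this displaces $\phi_t$ from $X_t$ by only $\|u_t-\bar u\|/c$. The main difficulty is that $u_t$ need not converge, and the preconditioner degenerates when $u_t$ is large. We handle this with a Lyapunov function that multiplies a potential for $X_t$ by one for $u_t$.

**How does the result compare with (1)?** Take $v=0$ in Corollary 3.3(a). Smoothness gives $\mathbb E\|\nabla_\phi F_T(\phi_T)\|^2=O(1/T)$, a bound with no step-size factor. By (3), the quantity in (1) is then $O(T^{-3})$ at the last step.

**How strong are the assumptions?** A bounded output activation makes $h_t$ bounded. For $v=0$ this also follows from the hypotheses of (1), if $\nu$ keeps its original learning rate $O(t^{-1/2})$. Indeed, the batch version of (3) bounds the path length of $\nu$ by a multiple of $\sum_{t<T}\alpha_t(t+1)^{-1/2}\le2$, and the input of $h_\nu$ is normalized.

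Assumption (A2) is additional to those of (1). It is the overlap condition of logistic regression (Albert and Anderson, 1984), and for fixed features it is equivalent to the existence of a unique balanced minimizer. One direction is Lemma C.1. Conversely, if (A2) fails, its integrand vanishes almost surely for some $U\ne0$, and $F$ is nonincreasing along $U$ from every point. With label smoothing, (A2) holds for any fixed labeled features that span $\mathbb R^d$.

**What if the features separate the labeled data?** One can let $\phi$ be the intercept alone, with $z\equiv1$, and put the rest of the network in $o_t$. For one-hot labels, (A2) then holds with $m=\min_kP_l(\text{class }k)/\sqrt K$. In this case $\nabla F_t$ is the mean prediction on the balanced set minus the uniform vector. Corollary 3.3(a) therefore shows that the predicted class distribution becomes uniform, with mean squared error $O(1/T+v^{2/3})$.

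**What is not covered?** The theorem concerns SGD, whereas the experiments of Wang et al. use Adam. It optimizes the classifier for the current features, which must move more slowly than the classifier, and makes no claim about their quality. Optimality refers to the dependence on $T$ and $v$, uniformly over data distributions. The constants can be exponentially large in $K$, $R$ and $1/m$. We report no experiments.

## 5 Conclusion

An attractor that reads only the detached logits cannot in general bring the classifier to the balanced optimum. With one linear shortcut, the L2AC updates do so at the minimax rate, whatever the pseudo-labels are. A corresponding guarantee for the full classifier on separable data with hard labels remains open.

## A Algorithm

**Algorithm 1 (L2AC with a feature shortcut).** Set $V_0=-(c-1)\phi_0$. For $t=0,\dots,T-1$:

1. Draw a labeled, an unlabeled and a balanced batch.
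2. Obtain the pseudo-labels and form the training loss with the attractor (4).
3. Compute $\phi_{t+1}$ by (5), and update the feature extractor.
4. Evaluate the balanced loss of the new classifier, without the attractor.
5. Differentiate it through the classifier step. Update $V$ by (5), and update $\nu$ with its own learning rate.

Return $\phi_T$ and the feature extractor.

## B Proof of Proposition 3.1

Let $x$ be uniform on the unit circle, $z=(x,1)$ and $o=0$. Put $\psi(x)=x_1/2+x_1x_2$. Then $|\psi|<1$, $\mathbb E\psi=0$ and $\mathbb E[\psi x]=(1/4,0)$. Given $x$, class 1 has probability $(1+\psi)/4$, so the imbalance ratio is $3$. Both labels occur at every $x$ and the features span $\mathbb R^3$. Hence (A2) holds by compactness of the unit sphere.

Write the two rows of $\phi$ as $\pm(a,b)/2$, with $a\in\mathbb R^2$, and let $\varsigma$ be the logistic function. The class densities are $1+\psi$ and $1-\psi/3$, so
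$$\nabla_{a,b}F=\mathbb E\Big[\big((1+\psi/3)\,\varsigma(a\cdot x+b)-(1+\psi)/2\big)z\Big].$$

We claim that the minimizer has $a_2^*\ne0$. At $a=(a_1,0)$,
$$\partial_{a_2}F=\tfrac13\mathbb E[x_1x_2^2\,\varsigma(a_1x_1+b)].$$
Pairing $x_1$ with $-x_1$ shows that this vanishes only if $a_1=0$. At $a=0$, the equation $\partial_bF=0$ forces $b=0$, and there $\partial_{a_1}F=-1/12$. This proves the claim.

The training probability $p_t(x)$ of class 1 depends on $x$ only through $a_t\cdot x$. By symmetry, $\chi_t=\mathbb E_x[p_t(x)x]$ is a multiple of $a_t$, and $\|\chi_t\|\le1$. The classifier step gives
$$\mathbb E_ta_{t+1}=a_t+\alpha_t\big((1/8,0)-2\chi_t\big).$$

(i) With exact gradients and $a_0=0$, the iterate stays on the first axis. Its distance from $a^*$ is at least $|a_2^*|$, and Lemma C.1(c) applies.

(ii) Let $\mathbf n$ be the unit normal to $a^*$ with $\mathbf n_1>0$. Choose $r\in(0,\|a^*\|)$ such that $\|a-a^*\|\le r$ implies $|\mathbf n\cdot a|\le\min\{1,\mathbf n_1\|a\|/32\}$. In this ball $\mathbf n\cdot((1/8,0)-2\chi_t)\ge\mathbf n_1/16$, and elsewhere this quantity is at least $-2$. For $\Phi_t=\arctan(\mathbf n\cdot a_t)$, Taylor's theorem gives
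$$\mathbb E_t\Phi_{t+1}-\Phi_t\ge\alpha_t\big(\mathbf n_1/32-3\cdot\mathbf 1\{\|a_t-a^*\|>r\}\big)-C\alpha_t^2 .$$
Take expectations, sum over $I$ and use $|\Phi_t|\le\pi/2$. The result follows because the gap is bounded below by a positive constant outside the ball. ∎

## C Convergence Analysis of Algorithm 1

The proof draws on several classical devices: high-gain separation into slow and fast variables (Kokotović et al., 1986), virtual iterates (Stich and Karimireddy, 2020), exponential potentials (Hajek, 1982), and perturbed Lyapunov functions (Kushner and Yin, 2003). No result from these works is needed.

Constants $C$, and those implicit in $\asymp$, depend only on $K,R,m$. In particular they do not depend on $\epsilon$. We require $\epsilon$ to be small finitely many times, and this defines $\epsilon_0$.

### C.1 Geometry of the losses

**Lemma C.1.**

*(a) $F_t$, $L_t$ and their batch versions are convex, with gradients and Hessians bounded by $C$.*

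*(b) For $f\in\{F_t,L_t\}$, we have $f(0)\le C$ and $f(U)\ge(m/K)\|U\|-C$. For each $r$ there is $\mu_0(r)>0$, depending only on $r,K,R,m$, such that $\nabla^2f(U)\succeq\mu_0(r)I$ on $\mathcal W$ whenever $\|U\|\le r$.*

*(c) $F_t$ has a unique minimizer, and $\|\phi_t^*\|\le C$. With $s=\|U-\phi_t^*\|$,*
$$\|\nabla F_t(U)\|\asymp\min\{s,1\},\qquad\mathrm{gap}_t(U)\asymp\min\{s^2,s\}.$$

*(d) With the same $s$, $\ \mathrm{gap}_{t+1}(U)\le\mathrm{gap}_t(U)+C(vs+v^2)$.*

*Proof.* Let $p=\mathrm{softmax}(\mathbf s)$. The gradient of $\ell$ is $p-y$, of norm at most $\sqrt2$. Its Hessian $\mathrm{diag}(p)-pp^\top$ lies between $0$ and $I$. This gives (a).

The bounds on values in (b) follow from $\ell(\mathbf s,y)\ge\max_k\mathbf s_k-\langle y,\mathbf s\rangle\ge0$, (A1), (A2) and $Q\ge P_l/K$. For a vector $\mathbf a$ whose entries sum to zero,
$$\mathbf a^\top(\mathrm{diag}(p)-pp^\top)\mathbf a=\min_b\sum_kp_k(\mathbf a_k-b)^2\ge K^{-1}\exp(-2\|\mathbf s\|)\,\|\mathbf a\|^2 .$$
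The integrand in (A2) is at most $\sqrt2\|Uz_t\|$, so $\mathbb E_{P_l}\|Uz_t\|^2\ge m^2\|U\|^2/2$ for all $U\in\mathcal W$. These two inequalities give the Hessian bound.

By (b), the minimizer exists, is unique and is bounded. Along any ray from it, the derivative of $F_t$ is nondecreasing, and is at least $s/C$ at distance $s\le1$. This gives the lower bounds in (c). The upper bounds follow from (a).

For (d), (A3) implies the following for each example:
$$\text{passing from }t\text{ to }t+1\text{ changes its loss and gradient at }U\text{ by at most }Cv(1+\|U\|).\tag{8}$$
With $\Delta=F_{t+1}-F_t$,
$$\mathrm{gap}_{t+1}(U)-\mathrm{gap}_t(U)=\Delta(U)-\Delta(\phi_t^*)+\mathrm{gap}_{t+1}(\phi_t^*).$$
We have $\Delta(U)-\Delta(\phi_t^*)\le Cvs$, by the gradient bound in (8) if $s\le1$ and by the bound on values if $s>1$. Also $\|\nabla F_{t+1}(\phi_t^*)\|\le Cv$ and $\|\phi_t^*-\phi_{t+1}^*\|\le C$. By (c), the last term is at most $Cv^2$. ∎

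### C.2 Slow and fast variables

Set
$$\beta_t=\epsilon\alpha_t,\qquad\gamma_t=c\alpha_t,\qquad\sigma_t=\alpha_t/\epsilon^3,\qquad w_t=u_t-\bar u,\qquad X_t=\phi_t-w_t/c.$$
Write $\hat H_t=\nabla^2\hat L_t(u_t)$ and $\hat G_t=\nabla\hat F_{t+1}(\phi_{t+1})$. Since $X_t=(\bar u-V_t)/c$, the updates (5) read
$$X_{t+1}=X_t-\beta_t\hat H_t\hat G_t,\qquad w_{t+1}=w_t-\gamma_t\big(\nabla\hat L_t(u_t)-\epsilon\hat H_t\hat G_t\big).\tag{9}$$
Define $H_t=\nabla^2L_t(u_t)$, $G_t=\nabla F_t(X_t)$, and
$$e_t=\mathrm{gap}_t(X_t),\qquad\mathcal E_t=\exp(e_t)-1,\qquad Y_t=\cosh\|w_t\|-1 .$$
Lemma C.1(c) gives $\|G_t\|^2\asymp\min\{e_t,1\}\asymp1-\exp(-e_t)$. Hence
$$(1+\mathcal E_t)\|G_t\|^2\asymp\mathcal E_t,\qquad\|w_t\|^2\le2Y_t.\tag{10}$$

Let $N=3\log T$. **In the rest of C.2 and in C.3, we fix $t<T$ and work on the event $e_t\le N$.** We drop the index $t$ and mark time $t+1$ by a superscript $+$. From (7) and $v\le\alpha^{3/2}$,
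$$\gamma\le\epsilon^4,\qquad v\le\beta\le\alpha\le\sigma\le\epsilon/c,\qquad v(1+N)\le4\epsilon\beta,\qquad \frac{v^2}{\epsilon\beta}\le\beta\sigma.\tag{11}$$

Let $\tilde G$ be the gradient of the same balanced batch, evaluated at $X$ with $o_t,z_t$. Given $\mathcal F_t$, it has mean $G$ and is independent of $\hat H$. Smoothness and (8) give
$$\|\hat G-\tilde G\|\le C\|\phi^+-X\|+Cv(1+\|X\|).$$
Here $\|\phi^+-X\|\le C\alpha+\|w\|/c$, and $1+\|X\|\le C(1+N)$ by Lemma C.1(c). Therefore
$$\|\mathbb E_t[\hat H\hat G]-HG\|\le C(\alpha+\|w\|/c).\tag{12}$$

**Lemma C.2.** *Almost surely,*
$$\mathcal E^+\le\mathcal E+C\epsilon\gamma(\mathcal E+c^{-2}).\tag{13}$$
*Moreover,*
$$\mathbb E_t\mathcal E^+\le\mathcal E+\beta(1+\mathcal E)\Big[-\langle G,HG\rangle+C\big(\|G\|\|w\|/c+\epsilon\|G\|^2+\sigma\big)\Big].\tag{14}$$

*Proof.* Let $s=\|X-\phi_t^*\|$. Treating $s\le1$ and $s>1$ separately in Lemma C.1(c) gives $s\le C(\|G\|+N\|G\|^2)$. We also have $v\|G\|\le\epsilon\beta\|G\|^2+v^2/(\epsilon\beta)$. By (11), it follows that $vs\le C\beta(\epsilon\|G\|^2+\sigma)$.

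Apply Lemma C.1(d) at $X^+$, which is within $C\beta$ of $X$, and then use smoothness of $F_t$. This gives $e_{t+1}\le e_t+\xi$, where
$$\xi=-\beta\langle G,\hat H\hat G\rangle+C\beta(\epsilon\|G\|^2+\sigma).$$
Now $|\xi|\le C\beta(\|G\|+\sigma)\le C\beta\le1$, so
$$\mathcal E^+\le\mathcal E+(1+\mathcal E)(\xi+\xi^2).$$
Taking expectations and using (12) and $\xi^2\le C\beta\sigma$ proves (14).

For (13), note that $\|G\|+\sigma\le c\|G\|^2+2/c$. By (10), $(1+\mathcal E)|\xi|\le C\beta c(\mathcal E+c^{-2})$. Finally, $\beta c=\epsilon\gamma$. ∎

**Lemma C.3.** *Let $\rho=\min\{1,\|G\|+\|w\|/c\}$. There are constants $k_0\in(0,1]$ and $C_1\ge1$ such that*
$$\mathbb E_tY^+\le(1-k_0\gamma)Y+\gamma J,\qquad J=C_1\min\{1,\ D^2+(S+\epsilon)^2\rho^2+\gamma\}.\tag{15}$$

*Proof.* Let $s=\|w\|$ and $q=\nabla L_t(u)-\epsilon\mathbb E_t[\hat H\hat G]$. The Hessian of $\cosh\|w\|$ has norm $\cosh\|w\|$, and $\|w^+-w\|\le C\gamma\le1$. Reading $\sinh(s)/s$ as $1$ at $s=0$, we obtain
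$$\mathbb E_tY^+\le Y-\gamma\frac{\sinh s}{s}\langle w,q\rangle+C\gamma^2(1+Y).\tag{16}$$

By convexity and Lemma C.1,
$$\langle w,q\rangle\ge L_t(u)-L_t(\bar u)-C\epsilon s\ge(m/K-C\epsilon)s-C.$$
So there is a constant $r$ such that $\langle w,q\rangle\ge ms/(2K)$ for $s\ge r$. Since $\sinh s\ge Y$, the middle term of (16) is then at most $-\gamma mY/(2K)$.

For $s<r$, put $\mu_1=\mu_0(r+R)$ and $b=\|\nabla L_t(\bar u)\|+\epsilon\|\mathbb E_t[\hat H\hat G]\|$. Local strong convexity gives
$$\langle w,q\rangle\ge\mu_1s^2-bs\ge\mu_1s^2/2-Cb^2 .$$
Here $s\sinh s\ge Y$ and $\sinh(s)/s\le C$. The middle term of (16) is thus at most $-\gamma\mu_1Y/2+C\gamma b^2$.

We always have $b\le C$. Lemma C.1(c) gives $\min\{1,\|\phi-\phi_t^*\|\}\le C\rho$. Boundedness and (12) give $\|\mathbb E_t[\hat H\hat G]\|\le C(\rho+\alpha)$. With (6), these show that $b\le D+C(S+\epsilon)\rho+C\alpha$. Finally $\alpha^2\le\gamma$, and the term $C\gamma^2Y$ in (16) is absorbed because $\gamma\le\epsilon^4$. ∎

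By (7), $D/c\le\epsilon$ and $(S+\epsilon)/c\le2\epsilon$. By (10), $\rho^2\le C(\mathcal E+Y/c^2)$. This gives three bounds on $J$:
$$J\le C_1,\qquad\frac J{c^2}\le C\epsilon^2,\qquad\frac J{c^2}\le C\Big(\frac{D^2}{c^2}+\alpha+\epsilon^2\mathcal E+\epsilon^2\frac Y{c^2}\Big).\tag{17}$$

### C.3 The joint Lyapunov function

Let $M=64C_1/k_0$. If $Y\le M$, then $\|u\|\le R+\sqrt{2M}$, and Lemma C.1(b) bounds $H$ from below. If $Y>M$, we still have $H\succeq0$. By (10), there is a constant $\mu\in(0,1]$ such that in both cases
$$(1+\mathcal E)\langle G,HG\rangle\ge\mu\mathcal E(1-Y/M).$$
By Young's inequality and (10), there is a constant $C_2\ge1$ such that the other terms of (14) satisfy
$$C(1+\mathcal E)\frac{\|G\|\|w\|}c\le\frac\mu8\mathcal E+\frac{C_2}{c^2}(1+\mathcal E)Y,\qquad C(1+\mathcal E)(\epsilon\|G\|^2+\sigma)\le\frac\mu8\mathcal E+C\sigma .$$
The second inequality uses $\sigma\le\epsilon$ and small $\epsilon$. Define
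$$\Omega_t=\frac\mu M\mathcal E_t+\frac{C_2}{c^2}(1+\mathcal E_t),\qquad\Lambda_t=\mathcal E_t+\frac{4\epsilon}{k_0c}\,\Omega_tY_t .$$
Then (14) becomes
$$\mathbb E_t\mathcal E^+\le\mathcal E+\beta\big(-\tfrac34\mu\mathcal E+\Omega Y+C\sigma\big).\tag{18}$$

The weight $\Omega$ is an increasing affine function of $\mathcal E$ with slope at most $C$, and $\Omega\asymp\mathcal E+c^{-2}$. Thus (13) gives $\Omega^+\le(1+C\epsilon\gamma)\Omega$ almost surely. Combining this with (15), for small $\epsilon$,
$$\mathbb E_t[\Omega^+Y^+]\le(1-k_0\gamma/2)\,\Omega Y+2\gamma\Omega J .$$
Multiply by $4\epsilon/(k_0c)$, use $\epsilon\gamma/c=\beta$, and add (18):
$$\mathbb E_t\Lambda^+\le\Lambda+\beta\Big(-\tfrac34\mu\mathcal E-\Omega Y+\frac8{k_0}\Omega J+C\sigma\Big).$$
Apply the three bounds (17), in order, to the three terms of
$$\Omega J=\frac\mu M\mathcal EJ+C_2\mathcal E\frac J{c^2}+C_2\frac J{c^2}.$$
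Since $Y/c^2\le\Omega Y$, this yields
$$\frac8{k_0}\Omega J\le\frac\mu8\mathcal E+C\epsilon^2(\mathcal E+\Omega Y)+C\Big(\frac{D^2}{c^2}+\alpha\Big).$$
Take $\epsilon$ so small that $C\epsilon^2\le\mu/8$ and $4\epsilon\le k_0$. Then $\Lambda\le\mathcal E+\Omega Y$, and we conclude that
$$\mathbb E_t\Lambda_{t+1}\le(1-\mu\beta_t/2)\Lambda_t+C\beta_t(\sigma_t+D^2/c^2)\quad\text{on }\{e_t\le N\}.\tag{19}$$

### C.4 Proof of Theorem 3.2

Let $\tau$ be the first time $t\le T$ with $e_t>N$, and let $\tau=\infty$ if there is none. Put $I_t=\mathbf 1\{\tau\ge t\}$. Then $I_{t+1}\le I_t$, the variable $I_{t+1}$ is $\mathcal F_t$-measurable, and $I_{t+1}=1$ implies $e_t\le N$. Since $u_0=\phi_0$, both $\Lambda_0$ and $Y_0$ are at most $C$.

Define
$$\bar\alpha_t=(\sqrt T+\epsilon^2t)^{-1},\qquad\zeta_t=T\bar\alpha_t^2+\alpha_t+D^2/c^2 .$$
We have $\zeta_0\ge1$. Also $\bar\alpha_{t+1}\ge(1-\epsilon^2\alpha_t)\bar\alpha_t$, so $\zeta_{t+1}\ge(1-2\epsilon^2\alpha_t)\zeta_t$. Induction then gives the following fact. If $4\epsilon^2\alpha_t\le p_t\le1$ and $x_0\le2A$, then
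$$x_{t+1}\le(1-p_t)x_t+p_tA\zeta_t\ \text{ for all }t\quad\Longrightarrow\quad x_t\le2A\zeta_t\ \text{ for all }t.\tag{20}$$

Multiply (19) by $I_{t+1}$ and take expectations. Applying (20) with $p_t=\mu\beta_t/2$ gives
$$\mathbb E[I_t\mathcal E_t]\le\mathbb E[I_t\Lambda_t]\le C_\epsilon\zeta_t .$$
Next let $x_t=\mathbb E[I_tY_t]/c^2$. By (15), the last bound in (17), and the estimate just proved,
$$x_{t+1}\le(1-k_0\gamma_t/2)x_t+C_\epsilon\gamma_t\zeta_t .$$
So (20) also gives $x_t\le C_\epsilon\zeta_t$.

Since $\phi_t=X_t+w_t/c$, smoothness and (10) give $\mathrm{gap}_t(\phi_t)\le C(\mathcal E_t+Y_t/c^2)$. For $t\ge T/2$ it follows that
$$\mathbb E[I_t\,\mathrm{gap}_t(\phi_t)]\le C_\epsilon\zeta_t\le C_\epsilon\big(1/T+v^{2/3}+D^2/c^2\big).$$

It remains to treat the event $\tau<t$. Summing (19) up to $T\wedge\tau$ gives $\mathbb E\Lambda_{T\wedge\tau}\le CT$. On $\{\tau\le T\}$ we have $\Lambda_\tau\ge T^3-1$, so $\mathbb P(\tau\le T)\le C/T^2$. The classifier takes bounded steps, so $\mathrm{gap}_t(\phi_t)\le CT$ always. This event therefore contributes at most $C/T$. ∎

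## D Proof of Proposition 3.4

**(i)** We use Le Cam's two-point method. The squared Hellinger distance $\mathrm{hel}^2(p,q)=\int(\sqrt p-\sqrt q)^2$ is subadditive over product measures, and total variation is at most $\mathrm{hel}$ (Tsybakov, 2009, Chapter 2).

Encode the class by a uniform sign $y$. Let $\xi$ be independent of $y$, with density $f(\xi)=\cos^2(\pi\xi/2)$ on $[-1,1]$, and let $x=(y,\xi)$. Put
$$s=\frac{\max\{T^{-1/2},v^{1/3}\}}{10\sqrt n},\qquad s_t=\max\{s-v(T-t),0\}.$$
Consider the two problems with $o_t=0$ and scalar features $z_t^\pm(x)=y(\pm s_t+\xi)$. Both satisfy (A1) and (A3). They satisfy (A2) with an absolute $m$, because $s_t\le1/10$ and $\xi$ has positive mass beyond each of $\pm1/2$.

An observation is equivalent to the pair $(y,yz_t^\pm)$. Since $\int((\sqrt f)')^2=\pi^2/4$, one observation at time $t$ contributes at most $(\pi^2/4)(2s_t)^2$ to $\mathrm{hel}^2$. With $s/0=\infty$, the total is at most
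$$\pi^2ns^2\min\{T+1,\ 1+s/v\}\le\pi^2/50<1/4 .$$
The total variation distance between the two experiments is thus at most $1/2$.

Write the rows of $\phi$ as $\pm a/2$. For the first problem,
$$F_T(a)=\log2+\mathbb E\log\cosh\big(a(s+\xi)/2\big)-as/2 .$$
This is at least $\log2$ for $a\le0$. Using $\log\cosh r\le r^2/2$ and $\mathbb E(s+\xi)^2\le2$, we get $F_T(s)\le\log2-s^2/4$. So any output $a\le0$ has gap at least $s^2/4$. By symmetry, the same holds for $a\ge0$ in the second problem.

In one of the two problems the learner makes the corresponding error with probability at least $1/4$. Its expected gap there is at least $s^2/16$, which proves (i).

**(ii)** Take $z\equiv1$, $o=h=0$, $\lambda\equiv1$ and equally likely classes, so that $\phi^*=0$. Use the pseudo-label $(1/2,1/2)$ before a time $t_1$, and $((1\pm D)/2,(1\mp D)/2)$ from then on. Both choices of sign satisfy (6) with $\bar u=0$.

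Run both on the same batches, and let $\Delta\phi_t$ and $\Delta u_t$ be the differences between the runs. These vanish at $t_1$. The batch Hessian does not depend on the labels and is Lipschitz in $u$. Put $d_t=\|\Delta u_t\|+\|\Delta\phi_t\|$. For $t\ge t_1$, (5) and (9) give
$$\big\|\Delta\phi_{t+1}-\Delta\phi_t-\alpha_tD(1,-1)^\top\big\|\le C\alpha_td_t,\qquad d_{t+1}\le d_t+C\gamma_t(D+d_t).$$
Let $\Gamma=\sum_{t_1\le t<T}\gamma_t$. If $\Gamma\le1$, the second inequality gives $d_t\le C\Gamma D$. The first then gives
$$\|\Delta\phi_T\|\ge(\sqrt2-C\Gamma)\,D\Gamma/c .$$
Fix an absolute $\Gamma_0\in(0,1/2]$ with $\sqrt2-C\Gamma_0\ge1$. Since $\gamma_t\le\epsilon^4$ and $\sum_{t<T}\gamma_t\ge1/2$, for small $\epsilon$ we can choose $t_1$ with $\Gamma\in[\Gamma_0/2,\Gamma_0]$.

For every outcome of the batches, one of the two runs then has $\|\phi_T\|\ge\Gamma_0D/(4c)$. By Lemma C.1(c), the two expected gaps sum to at least a constant times $D^2/c^2$. ∎
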